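\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Mixt}{Mixt}
\DeclareMathOperator{\conv}{conv}

\title{Mixture decompositions of exponential families\\ using touching majorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

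\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Mont\'ufar's theorems on mixtures of hierarchical models. They say that $q^{N-1}$ product distributions are necessary and sufficient to represent all distributions of $N$ $q$-ary variables, and that $\lceil 2^{N-(k+1)}(1+1/(2^k-1))\rceil$ elements of the $k$-interaction family suffice for $N$ binary variables. Strictly positive distributions are represented exactly, by strictly positive components. One induction on the number of variables replaces the theory of neighborly and cyclic polytopes and a recursive covering of the cube. One application of the inverse function theorem replaces a homotopy argument. The proof works for arbitrary finite alphabets.
\end{abstract}

\section{Introduction}

Let $\Mcal$ be a set of probability distributions on a finite set $\X$, and let $\overline{\Mcal}$ be its closure in $\R^\X$. The mixtures with $m$ components from $\Mcal$ form the set
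\[
\Mixt^m(\Mcal):=\Big\{\sum_{j=1}^m\alpha_jp_j \;:\; p_j\in\Mcal,\ \alpha_j\geq0,\ \sum_{j=1}^m\alpha_j=1\Big\}\;.
\]
A linear space $V\subseteq\R^\X$ that contains the constants defines an exponential family $\E_V$, whose elements are the distributions proportional to $e^g$ with $g\in V$. It lies in the set $\Pcal$ of strictly positive distributions. We are concerned with the following question.

\begin{problem}\label{problem}
For which $m$ is $\Mixt^m(\E_V)=\Pcal$?
\end{problem}

Mont\'ufar~\cite{Montufar} studied this for the $k$-interaction family $\E^k$, where $V$ is spanned by the functions of at most $k$ out of $N$ variables. His main results, Theorems~13 and~16 of~\cite{Montufar}, include the following two statements, the first one for prime powers $q$.
\begin{quote}\em
On $\{0,\ldots,q-1\}^N$, the equality $\Mixt^m(\E^1)=\Pcal$ holds exactly when $m\geq q^{N-1}$.

On $\{0,1\}^N$, the equality $\Mixt^m(\E^k)=\Pcal$ holds for all $m\geq 2^{N-(k+1)}\big(1+\frac1{2^k-1}\big)$.
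\end{quote}
We prove both theorems with all their accompanying assertions (Theorems~\ref{thm:ind} and~\ref{thm:int} below).

The plan of~\cite{Montufar}, which we keep, is to cover $\X$ by \emph{$S$-sets}. These are the sets $\Y$ such that $\overline{\E_V}$ contains all distributions with support in $\Y$. Two steps of that plan take work. The first is to find large $S$-sets. For this, \cite{Montufar} starts from Kahle's neighborliness theorem~\cite{Kahle}, which rests on character sums and on the description of $\overline{\E_V}$ by binomial equations~\cite{GMS}. Certain faces of the marginal polytope are then identified as cyclic polytopes, their facets are found by Gale's evenness criterion, and these facets are fitted together recursively. The second step is to pass from components in $\overline{\E_V}$ to components in $\E_V$. This is done with the moment map and a homotopy argument.

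For $k=1$ and components in $\overline{\E^1}$, the problem asks for the maximal non-negative rank of a tensor. Sumi, Miyazaki, and Sakata~\cite{SMS} determined it for all formats by elementary means; see also~\cite{QCL} for three-way tensors. Our lower bound uses the same check-digit code as~\cite{SMS}, together with the support argument of~\cite{Montufar}, and we claim no novelty for it. The decomposition in~\cite{SMS} has components with zero entries and involves no interactions, so neither of the two steps arises there.

Our contribution is a short treatment of these two steps. It is based on a linear reformulation of the $S$-set property.

\begin{definition}\label{def}
Let $f,g\in\R^\X$ and $\Y\subseteq\X$. We say that $g$ \emph{touches $f$ on $\Y$} if
\[
g\geq f\ \text{ on }\X\qquad\text{and}\qquad g=f\ \text{ on }\Y\;.
\]
We call $\Y$ a \emph{contact set} of $V$ if every $f\in\R^\X$ is touched on $\Y$ by some $g\in V$.
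\end{definition}

Because $f$ is arbitrary, this property is well suited to induction. We show that \emph{any} $2^k-1$ parallel edges of the cube form a contact set for the $k$-interaction family. The binary bound then comes from dividing $2^{N-1}$ parallel edges into groups in any way, since
\begin{equation}\label{eq:count}
2^{N-(k+1)}\Big(1+\frac1{2^k-1}\Big)=\frac{2^{N-1}}{2^k-1}\;.
\end{equation}
The same definition supplies the exponents for a sum of monomial maps that parametrizes unnormalized mixtures and is tangent to the identity at the origin. Inverting this map gives the strictly positive components.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:contact} explains how contact sets yield mixtures and simplex faces. Section~\ref{sec:hier} applies this to Problem~\ref{problem} for independence and interaction models. The two main lemmas are proved in the Appendix. The only outside results used for the two theorems are the inverse function theorem and, for one assertion about polytopes, Radon's theorem.

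\section{Exponential Families and Convex Supports}\label{sec:prelim}

Let $\X=\X_1\times\cdots\times\X_N$ with $\X_i=\{0,\ldots,q_i-1\}$, where the variables are ordered so that $q_1\geq\cdots\geq q_N$. A \emph{$k$-cylinder} is a subset of $\X$ obtained by fixing $N-k$ coordinates and leaving the others free. By a \emph{line} we always mean a $1$-cylinder whose free coordinate is the first. Thus $\X$ is the disjoint union of $q_2\cdots q_N$ lines.

For a non-empty collection $\Delta$ of subsets of $\{1,\ldots,N\}$, let $V_\Delta$ be the span of the functions that depend only on $x_\lambda=(x_i)_{i\in\lambda}$ for some $\lambda\in\Delta$. Its exponential family is the \emph{hierarchical model} $\E_\Delta$. For $\Delta_k=\{\lambda:|\lambda|\leq k\}$ we write $V_k=V_k(\X)$ and $\E^k$. In particular, $V_0$ consists of the constants, and $\E^1$ of the strictly positive product distributions.

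A reference measure $\nu>0$ would change nothing. Multiplication by $\nu$, followed by normalization, is a homeomorphism of $\overline{\Pcal}$ that preserves supports and carries $m$-mixtures to $m$-mixtures.

Let $A$ be a matrix with row span $V$ and columns $A_x$, $x\in\X$. The elements of $V$ are then the functions $x\mapsto\ell(A_x)$ with $\ell$ affine. The polytope $Q=\conv\{A_x:x\in\X\}$ is the \emph{convex support}, or marginal polytope, of $\E_V$; for $V_\Delta$ we write $Q_\Delta$. We call $Q$ \emph{$K$-neighborly} if every set of at most $K$ vertices is the vertex set of a face, and \emph{$K$-simplicial} if every face of dimension at most $K$ is a simplex.

\section{Contact Sets of Exponential Families}\label{sec:contact}

Subsets of contact sets are contact sets, and a contact set of $V$ remains one when $V$ is enlarged. The next lemma reduces upper bounds to a covering problem. Its second item corresponds to the first item of~\cite[Lemma~4]{Montufar}.

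\begin{lemma}\label{lem:mix}
Let $\Y_1,\ldots,\Y_m$ be contact sets of $V$.
\begin{itemize}
\item Every distribution with support in $\Y_1\cup\cdots\cup\Y_m$ belongs to $\Mixt^m(\overline{\E_V})$.
\item If $\Y_1\cup\cdots\cup\Y_m=\X$, then $\Mixt^m(\E_V)=\Pcal$.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{example}\label{ex:cyl}
For $k\geq1$, every $k$-cylinder is a contact set of $V_k$ (compare~\cite[Example~6]{Montufar}). If the cylinder is given by $x_i=y_i$ for $i\notin\lambda$, then $f$ is touched on it by
\[
g(x)=f(x_\lambda,y_{\lambda^c})+(\max f-\min f)\sum_{i\notin\lambda}\mathbf{1}[x_i\neq y_i]\;.
\]
\end{example}

The following observation is needed only for the assertions about polytopes.

\begin{lemma}\label{lem:face}
If $\Y$ is a non-empty contact set of $V$, then $\conv\{A_y:y\in\Y\}$ is a face of $Q$, is a simplex with $|\Y|$ vertices, and is disjoint from $\conv\{A_x:x\notin\Y\}$.
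\end{lemma}
\begin{proof}
Affine functions can take any prescribed values at the $A_y$, $y\in\Y$, so these points are affinely independent. Touching the indicator function of $\X\setminus\Y$ on $\Y$ gives an affine $\ell$ with $\ell(A_y)=0$ for $y\in\Y$ and $\ell(A_x)\geq1$ for $x\notin\Y$. This proves the other two claims.
\end{proof}

\section{Mixtures of Hierarchical Models}\label{sec:hier}

\subsection{Independence Models}

Call a subset of $\X$ a \emph{code} if any two distinct elements of it differ in at least two coordinates. Let $\Acal_\X$ be the largest size of a code.

\begin{theorem}\label{thm:ind}
A distribution belongs to $\Mixt^m(\overline{\E^1})$ if its support is covered by $m$ $1$-cylinders. It does not if its support is a code with more than $m$ elements. Moreover, $\Acal_\X=q_2\cdots q_N=|\X|/\max_i q_i$, and:
\begin{itemize}
\item $m\geq q_2\cdots q_N$ implies $\Mixt^m(\E^1)=\Pcal$.
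\item $\Mixt^m(\overline{\E^1})\supseteq\Pcal$ implies $m\geq q_2\cdots q_N$.
\end{itemize}
For $N$ $q$-ary variables, therefore, $\Mixt^m(\E^1)=\Pcal$ if and only if $m\geq q^{N-1}$.
\end{theorem}
\begin{proof}
The first sentence and the first item follow from Lemma~\ref{lem:mix} and Example~\ref{ex:cyl}, because $q_2\cdots q_N$ lines cover $\X$.

An element of $\overline{\E^1}$ is a product distribution, so its support is a product set. A product set with more than one point contains two points that differ in just one coordinate. Hence, if the support of a mixture is a code, each component of positive weight is a point mass, and there are at least as many components as code words.

A code meets each line at most once, and the code $\{x: x_1+\cdots+x_N\equiv0 \pmod{q_1}\}$ meets each line exactly once. Thus $\Acal_\X=q_2\cdots q_N$. Finally, $\Mixt^m(\overline{\E^1})$ is compact. If it contains $\Pcal$, it also contains the uniform distribution on this code, and so $m\geq q_2\cdots q_N$.
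\end{proof}

With $s=q_N$ we have $\Acal_\X\geq s^{N-1}$. This implies the two lower bounds stated in~\cite[Theorem~13]{Montufar}, namely $s^N/(1+N(s-1))$, and $q^{N-1}$ for prime powers $q\leq s$.

\subsection{Interaction Models}

\begin{theorem}\label{thm:int}
Let $1\leq k<N$ and $\Delta\supseteq\Delta_k$, and put $\mu=\lceil q_2\cdots q_N/(2^k-1)\rceil$.
\begin{itemize}
\item A distribution belongs to $\Mixt^m(\overline{\E_\Delta})$ if its support is covered by $m$ $k$-cylinders. Also, $\Mixt^m(\E_\Delta)=\Pcal$ for all $m\geq|\X|/(q_1\cdots q_k)$.
\item $\Mixt^m(\E_\Delta)=\Pcal$ for all $m\geq\mu$. The vertices of $Q_\Delta$ can be covered by $\mu$ simplex faces, and $Q_\Delta$ is $(2^k-1)$-neighborly and $(2^{k+1}-3)$-simplicial.
\end{itemize}
For binary variables, $\mu=\big\lceil2^{N-(k+1)}\big(1+\frac1{2^k-1}\big)\big\rceil$.
\end{theorem}

\begin{remark}
In~\cite[Theorem~16]{Montufar} the second item is stated for binary variables. The number of faces is to be rounded up there too, as is done in its proof and in~\cite[Remark~17]{Montufar}.
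\end{remark}

The second item rests on the next lemma. Kahle~\cite{Kahle} proved that every set of fewer than $2^k$ \emph{points} is an $S$-set of $\E^k$. The lemma allows each point to be replaced by a whole line, and it reproves his result. Its proof adapts the $(u\,|\,u+v)$ induction familiar from the minimum distance of Reed--Muller codes~\cite[Chapter~13]{MS}, with inequalities carried along.

\begin{lemma}\label{lem:lines}
For all $N\geq1$ and $k\geq0$, every union of fewer than $2^k$ lines is a contact set of $V_k$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Contact sets of $V_k$ are contact sets of $V_\Delta$. The first item follows from Lemma~\ref{lem:mix} and Example~\ref{ex:cyl}, as $\X$ is covered by the $|\X|/(q_1\cdots q_k)$ cylinders with free coordinates $1,\ldots,k$.

Divide the lines arbitrarily into $\mu$ non-empty groups of at most $2^k-1$ lines each. By Lemma~\ref{lem:lines} this partitions $\X$ into $\mu$ contact sets, and Lemma~\ref{lem:mix} gives $\Mixt^m(\E_\Delta)=\Pcal$ for $m\geq\mu$. The binary value of $\mu$ is given by~\eqref{eq:count}.

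We turn to $Q_\Delta$. By Lemma~\ref{lem:face}, the same partition gives $\mu$ simplex faces that cover the vertices. A set of fewer than $2^k$ points lies in a union of fewer than $2^k$ lines, so it is a contact set, and Lemma~\ref{lem:face} gives neighborliness.

Simpliciality follows in the standard way (compare~\cite[Chapter~7]{Gruenbaum}) from Radon's theorem: any $d+2$ points of a $d$-dimensional affine space can be split into two parts whose convex hulls meet. Suppose that a face of dimension $d\leq2^{k+1}-3$ is not a simplex. Then we can choose $d+2<2^{k+1}$ of its vertices and split them in this way. The smaller part has fewer than $2^k$ elements, which contradicts the disjointness in Lemma~\ref{lem:face}.
\end{proof}

We end with a by-product, which plays no role in the theorems above. Lemma~\ref{lem:mix} can also be applied to Hamming spheres, and this gives the true order of growth, $2^N/N^k$, for each fixed $k\geq2$.

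\begin{proposition}\label{prop:order}
Let $\X=\{0,1\}^N$ and $2\leq k\leq N$. The least $m$ with $\Mixt^m(\E^k)=\Pcal$ satisfies
\[
\frac{2^N}{\sum_{i=0}^k\binom Ni}\;\leq\; m\;\leq\;(2k)^k\,\frac{2^N}{N^k}\;.
\]
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

\section*{Appendix}

We use the inverse function theorem~\cite[Theorem~9.24]{Rudin} in this form: if $\Phi\colon\R^n\to\R^n$ is continuously differentiable, $\Phi(0)=0$, and $D\Phi(0)=I$, then there is a map $\Psi$, defined near $0$, with $\Phi(\Psi(v))=v$ and $\Psi(v)=v+o(\|v\|)$.

Computing the Jacobian of a mixture map in a limit where the components separate is a known way to find the \emph{dimension} of a mixture model~\cite{Draisma,MM}. In the next proof this limit is placed at the origin, which every distribution can be scaled to approach.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $p$ be a distribution with support in $\bigcup_j\Y_j$. After passing to subsets and discarding empty sets, we may assume that the $\Y_j$ are non-empty and partition $\supp(p)$. For each $y\in\Y_j$, Definition~\ref{def} provides $g_y\in V$ with
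\[
g_y(y)=1,\qquad g_y=0\ \text{ on }\Y_j\setminus\{y\},\qquad g_y\geq2\ \text{ on }\X\setminus\Y_j\;.
\]
For $u\in\R^\X$ positive on $\Y_j$, define $M_j(u)\in\R^\X$ by
\[
M_j(u)_x=\prod_{y\in\Y_j}u_y^{\,g_y(x)}\;.
\]
Its logarithm $\sum_{y\in\Y_j}(\log u_y)\,g_y$ lies in $V$, so $M_j(u)$ is a positive multiple of an element of $\E_V$. For $x\in\Y_j$ we have $M_j(u)_x=u_x$.

1. As $\varepsilon\downarrow0$, the vector $\varepsilon^{-1}M_j(\varepsilon p)$ equals $p$ on $\Y_j$ and is $O(\varepsilon)$ elsewhere. Normalizing, we see that $p(\,\cdot\mid\Y_j)\in\overline{\E_V}$. Since $p=\sum_j p(\Y_j)\,p(\,\cdot\mid\Y_j)$, this proves the first item.

2. Now let the $\Y_j$ cover $\X$ and let $p\in\Pcal$. Define $\Phi\colon\R^\X\to\R^\X$ by
\[
\Phi(u)_x=u_x+\sum_{j\,:\,x\notin\Y_j}\ \prod_{y\in\Y_j}|u_y|^{g_y(x)}\;,
\]
so that $\Phi(u)=\sum_jM_j(u)$ for strictly positive $u$. All exponents in this formula are at least $2$. Hence $\Phi$ is continuously differentiable, $\Phi(0)=0$, and $D\Phi(0)=I$. For small $\varepsilon>0$, the inverse function theorem gives a solution $u=\varepsilon p+o(\varepsilon)$ of $\Phi(u)=\varepsilon p$. Since $p$ is strictly positive, so is $u$ once $\varepsilon$ is small enough. Therefore
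\[
p=\sum_j\varepsilon^{-1}M_j(u)
\]
is a combination of at most $m$ elements of $\E_V$ with positive coefficients. Summing over $\X$ shows that the coefficients add up to one. Thus $\Pcal\subseteq\Mixt^m(\E_V)$, and the reverse inclusion holds because $\Pcal$ is convex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lines}]
We use induction on $N$, for all $k$ at once. Let $\Y$ be a union of fewer than $2^k$ lines, and let $f\in\R^\X$. If $k=0$, then $\Y$ is empty and we take the constant $g=\max f$. If $k\geq1$ and $N=1$, we take $g=f$.

Otherwise write $x=(z,x_N)$ with $z\in\X'=\X_1\times\cdots\times\X_{N-1}$. For $a\in\X_N$, the slice $\Y_a=\{z:(z,a)\in\Y\}$ is a union of $n_a$ lines of $\X'$, where $\sum_an_a<2^k$. Choose $b$ with $n_b$ maximal. Then $n_b<2^k$, and $n_a<2^{k-1}$ for every $a\neq b$.

By induction, some $h\in V_k(\X')$ touches $f(\cdot,b)$ on $\Y_b$. Again by induction, for each $a\neq b$ some $h_a\in V_{k-1}(\X')$ touches $f(\cdot,a)-h$ on $\Y_a$. The function
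\[
g(z,x_N)=h(z)+\sum_{a\neq b}\mathbf{1}[x_N=a]\,h_a(z)
\]
belongs to $V_k(\X)$. It equals $h$ where $x_N=b$, and $h+h_a$ where $x_N=a\neq b$. So it touches $f$ on $\Y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
If $\Mixt^m(\E^k)=\Pcal$, then $(g_1,\ldots,g_m)\mapsto\sum_je^{g_j}$ maps $(V_k)^m$ onto $\R_{>0}^\X$. A smooth image of a space of lower dimension has measure zero, so $m\dim V_k\geq2^N$. Since $\dim V_k=\sum_{i\leq k}\binom Ni$, this is the lower bound.

Every Hamming sphere $\Y$ of radius $k$ is a contact set of $V_k$. Indeed, after relabeling states its center is $0$, and for large $t$ a given $f$ is touched on $\Y$ by
\[
g(x)=\sum_{y\in\Y}f(y)\prod_{i\,:\,y_i=1}x_i\;+\;t\,(x_1+\cdots+x_N-k)^2\;.
\]
This function lies in $V_k$ because $k\geq2$.

To cover $\X$ by such spheres we use Hamming's syndrome construction~\cite{Hamming}. Take $n=2^r$ with $N/(2k)<n\leq N/k$. Choose $k$ disjoint blocks of $n$ coordinates, and label the coordinates of each block bijectively by $\Ftwo^r$. Let $s_j(x)$ be the sum of the labels of those coordinates in block $j$ at which $x$ equals $1$. The linear map $(s_1,\ldots,s_k)\colon\Ftwo^N\to\Ftwo^{rk}$ is onto, so its kernel $C$ has $2^N/n^k<(2k)^k2^N/N^k$ elements. Any $x$ is moved into $C$ by flipping, in each block $j$, the coordinate labeled $s_j(x)$. Hence the spheres of radius $k$ with centers in $C$ cover $\X$, and Lemma~\ref{lem:mix} gives the upper bound.
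\end{proof}

\begin{thebibliography}{11}

\bibitem{Draisma}
J.~Draisma:
\newblock A tropical approach to secant dimensions.
\newblock J. Pure Appl. Algebra \emph{212} (2008), 349--363.

\bibitem{GMS}
D.~Geiger, C.~Meek, and B.~Sturmfels:
\newblock On the toric algebra of graphical models.
\newblock Ann. Statist. \emph{34} (2006), 1463--1492.

\bibitem{Gruenbaum}
B.~Gr\"unbaum:
\newblock Convex Polytopes. Second edition.
\newblock Springer-Verlag, New York 2003.

\bibitem{Hamming}
R.\,W.~Hamming:
\newblock Error detecting and error correcting codes.
\newblock Bell System Tech. J. \emph{29} (1950), 147--160.

\bibitem{Kahle}
T.~Kahle:
\newblock Neighborliness of marginal polytopes.
\newblock Beitr\"age Algebra Geom. \emph{51} (2010), 45--56. arXiv:0809.0786.

\bibitem{MS}
F.\,J.~MacWilliams and N.\,J.\,A.~Sloane:
\newblock The Theory of Error-Correcting Codes.
\newblock North-Holland, Amsterdam 1977.

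\bibitem{Montufar}
G.\,F.~Mont\'ufar:
\newblock Mixture decompositions of exponential families using a decomposition of their sample spaces.
\newblock Kybernetika \emph{49} (2013), 1, 23--39. Statement numbers refer to arXiv:1008.0204.

\bibitem{MM}
G.~Mont\'ufar and J.~Morton:
\newblock Dimension of marginals of Kronecker product models.
\newblock SIAM J. Appl. Algebra Geom. \emph{1} (2017), 126--151. arXiv:1511.03570.

\bibitem{QCL}
Y.~Qi, P.~Comon, and L.-H.~Lim:
\newblock Semialgebraic geometry of nonnegative tensor rank.
\newblock SIAM J. Matrix Anal. Appl. \emph{37} (2016), 1556--1580.

\bibitem{Rudin}
W.~Rudin:
\newblock Principles of Mathematical Analysis. Third edition.
\newblock McGraw-Hill, New York 1976.

\bibitem{SMS}
T.~Sumi, M.~Miyazaki, and T.~Sakata:
\newblock Maximal and typical nonnegative ranks of nonnegative tensors.
\newblock arXiv:1801.04086, 2018.

\end{thebibliography}

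\end{document}
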